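# Degree Bounds for Identification and Model Testing with Auxiliary Variables in Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary variables (AVs) identify a linear structural equation model by using coefficients that are already known to build instruments for the others. We measure how far this process reaches by the least degree of a rational formula for a coefficient in terms of the covariances. Over acyclic models with $n$ variables, the largest such degree is $2^{\Theta(n)}$ for the half-trek criterion and $2^{\Theta(n^2)}$ for rationally identifiable coefficients in general. The qID algorithm of Chen, Kumor and Bareinboim lies strictly between them. It reaches degree $2^{n^{2-o(1)}}$, but everything it identifies has degree $2^{o(n^2)}$, whatever instrumental sets and conditioning sets it uses. Both bounds come from the Ruzsa–Szemerédi problem of extremal graph theory. The lower bound extends to model testing and z-identification. A missing edge that AVs can test may be invisible to every polynomial constraint of degree below $2^{n^{2-o(1)}}$, and an effect may change sign that many times as one externally supplied coefficient varies over $[-2,2]$.

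## 1 Introduction

A causal effect can be estimated from observational data only if the assumed model determines it. In a linear structural equation model (SEM), this is usually shown by writing the effect as a ratio of polynomials in the observed covariances. An instrumental variable (IV) gives a ratio of degree one. More general criteria solve for some coefficients first and then use them to solve for others.

The half-trek criterion (Foygel et al., 2012) does this one variable at a time, so it takes at most $n$ steps on $n$ variables. Auxiliary variables (Chen et al., 2016) allow a finer procedure, because a variable can serve as an instrument when only some of its incoming coefficients are known. The qID algorithm of Chen, Kumor and Bareinboim (2017) combines this idea with instrumental sets and conditioning. It also accepts coefficients obtained from experiments (z-identification), and it yields constraints for testing the model.

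Since qID can return to a variable many times, its derivations may have quadratically many steps. This raises two questions. Could a better method obtain the same conclusions from much simpler formulas, or in far fewer rounds? And how do the formulas of qID compare with those that identification can require in general? Earlier work bounded the degrees of half-trek constraints in bow-free models by an exponential in $n$, and noted that exponential degrees occur (van Ommen, 2024). We know of no superexponential lower bound for formulas or constraints.

In this paper, we answer both questions. Call the least degree of a rational identifying formula the *degree* of a coefficient. Consider its largest base-2 logarithm over acyclic graphs with at most $n$ nodes. Write $L_{\rm HT}(n)$ for this maximum over half-trek identifiable graphs, $L_{\rm AV}(n)$ for the maximum over coefficients identified by iterating quasi-instrumental sets, as qID does, and $L_{\rm all}(n)$ for the maximum over all rationally identifiable coefficients.

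**Theorem 1.** *As $n\to\infty$,*
$$L_{\rm HT}(n)=\Theta(n),\qquad \frac{n^2}{e^{O(\sqrt{\log n})}}\le L_{\rm AV}(n)=o(n^2),\qquad L_{\rm all}(n)=\Theta(n^2).$$

The middle statement is our main result. Its lower bound concerns every formula for the coefficient, so it applies to any present or future method that subsumes qID. Its upper bound shows that the loss relative to $n^2$ is inherent in the algorithm. The two bounds are tied to additive combinatorics: in their precise forms, they together imply Roth's theorem on three-term arithmetic progressions.

Section 3 gives the lower bound and its consequences for testing, z-identification and the number of rounds. Section 4 gives the upper bound, and Section 5 treats general models. All proofs are in the Appendix.

## 2 Preliminaries

Let $G=(V,D,B)$ be an acyclic mixed graph with $n$ nodes, directed edges $D$ and bidirected edges $B$. We write $Pa(v)$ for the parents of $v$ and $Inc(v)$ for the directed edges into $v$. Nodes joined by a bidirected edge are *siblings*. The model is
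$$v=\sum_{p\in Pa(v)}\lambda_{pv}\,p+u_v\qquad(v\in V),$$
where the error covariance matrix $\Omega$ is positive definite and vanishes at pairs of distinct non-siblings. We do not standardize the variables. Their covariance matrix is $\Sigma=(\sigma_{vv'})$, and $\mathcal M(G)$ is the set of all such matrices. We put $[m]=\{1,\dots,m\}$.

Identification is generic throughout. Accordingly, we regard the entries of $\Sigma$ as elements of the field $\mathbb F$ of real rational functions in the free parameters. Covariance is a bilinear form $\langle\cdot,\cdot\rangle$ on linear combinations of the variables, and $\sigma(\cdot,\cdot\mid W)$ denotes partial covariance.

For a vector $\ell$ of candidate coefficients, let $u_v(\ell)=v-\sum_p\ell_{pv}p$. A positive definite $\Sigma$ arises from real coefficients $\ell$ exactly when
$$\langle u_v(\ell),u_{v'}(\ell)\rangle=0\quad\text{for all distinct non-siblings }v,v'.\tag{1}$$

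Let $K_0\subseteq D$ be the set of edges whose coefficients are supplied externally. It is empty unless stated otherwise.

**Definition 1 (Degree).** A coefficient is *rationally identifiable* if it equals $P/Q$ in $\mathbb F$, where $P,Q$ are real polynomials in $\Sigma$ and $\lambda_{K_0}$, and $Q\ne0$ in $\mathbb F$. Its *degree* is the least possible value of $\max(\deg P,\deg Q)$. The *joint degree* of several quantities is defined in the same way, with a common denominator.

Next we describe the computation that qID performs. For $I\subseteq Inc(z)$, the corresponding AV is $z_I(\ell)=z-\sum_{(p\to z)\in I}\ell_{pz}p$.

**Definition 2 (Auxiliary equation).** Let $z\ne y$, $I\subseteq Inc(z)$, $J\subseteq Inc(y)$ and $W\subseteq V\setminus\{z,y\}$. Suppose that

1. $W$ d-separates $z$ from $y$ once the edges $I\cup J$ are deleted,
2. $W$ contains no descendant of $y$, and
3. either $I=\emptyset$, or $W$ contains no descendant of $z$.

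Then $\sigma(z_I(\ell),y_J(\ell)\mid W)=0$ is an *auxiliary equation* with *instrument* $z$ and *outcome* $y$. It is *plain* if $I=\emptyset$.

These are the separation conditions of a quasi-instrumental set, and under them the equation holds at $\ell=\lambda$ (Chen et al., 2017, Definition 5 and the proof of Theorem 3).

**Definition 3 (Derivation).** A *derivation* is a chain $K_0\subsetneq K_1\subsetneq\dots\subsetneq K_T\subseteq D$ with the following property. The edges of $E_t=K_t\setminus K_{t-1}$ have a common head, and step $t$ uses $|E_t|$ auxiliary equations with that outcome, each with $I\subseteq K_{t-1}$ and $E_t\subseteq J\subseteq K_t$. Once the true values on $K_{t-1}$ are substituted, these equations form a nonsingular linear system for $\ell_{E_t}$ over $\mathbb F$.

The path conditions of a quasi-instrumental set serve to ensure this nonsingularity. If a set includes edges that are already known, we substitute their values and keep a nonsingular subsystem. Every run of qID therefore gives a derivation. Formally, $L_{\rm AV}(n)$ is the maximum over all coefficients reached by derivations with $K_0=\emptyset$.

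## 3 Lower Bounds for Identification, Testing and z-Identification

One missing bidirected edge can multiply two coefficients. Suppose that $b$ has a parent $q$ with coefficient $\beta$, and that $c$ has parents $r,x$ with coefficients $\gamma,\delta$. If $b$ and $c$ are not siblings and $\sigma_{qx}=0$, then (1) reads
$$\sigma_{bc}=\beta\sigma_{qc}+\gamma\sigma_{rb}+\delta\sigma_{xb}-\beta\gamma\sigma_{qr}.$$
Once $\beta$ and $\gamma$ are known, the AV $b-\beta q$ identifies $\delta$. If earlier steps have made $\beta$ and $\gamma$ affine functions of one coefficient, then $\delta$ is quadratic in it. We call this arrangement a *gate*.

Gates built on separate nodes give degree only $2^{O(n)}$. To go further, gates must share nodes, and then the coefficients of one gate may enter the equations of another. We prevent this by placing the gates according to a set $S$ that is *progression-free*: the equation $s+s''=2s'$ has only the solutions $s=s'=s''$ in $S$. Behrend (1946) constructed such sets $S\subseteq[m]$ with $|S|\ge m\,e^{-O(\sqrt{\log m})}$.

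**Theorem 2.** *Let $S\subseteq[m]$ be nonempty and progression-free, and let $N=m|S|$. There is a graph $G$ with at most $16m$ nodes and no directed path of two edges, and a coefficient $\zeta$ of $G$, with the following properties.*

*(i) Identification. The algorithm qID identifies every coefficient, and single quasi-IVs without conditioning suffice. The degree of $\zeta$ is at least $2^N$.*

*(ii) Testing. Deleting one bidirected edge gives a graph $G^-$ in which $\zeta$ is overidentified, and the resulting constraint fails generically on $\mathcal M(G)$. Every polynomial that vanishes on $\mathcal M(G^-)$ but not on all of $\mathcal M(G)$ has degree at least $2^N$.*

*(iii) z-Identification. Adding one bidirected edge gives a graph $G^+$ that qID identifies once one coefficient $\theta$ is supplied. For a nonempty open set of parameters of $G^+$, every real $\theta$ is compatible with $\Sigma$, and the implied value of $\zeta$ changes sign at least $2^N$ times as $\theta$ runs through $[-2,2]$.*

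With Behrend's sets, $N=n^{2-o(1)}$. In (ii), one overidentifying constraint tests an edge that no conditional independence, vanishing minor, or other polynomial constraint of degree $2^{O(n)}$ can detect. The theorem also limits every attempt to shorten the bootstrapping procedure.

**Corollary 1.** *Suppose a procedure computes $\zeta$ in $R$ rounds. Each round produces at most $k$ quantities, and each quantity is a ratio of polynomials of degree at most $d$ in $\Sigma$ and the results of earlier rounds, with generically nonzero denominator. Then $R\ge N/\log_2(1+kd)$.*

Thus $n^{2-o(1)}$ rounds can be necessary even if $k$ and $d$ are allowed to be $2^{n^{o(1)}}$. A derivation has at most $n(n-1)/2$ steps, so the worst-case number of identification steps of qID is optimal up to a factor $n^{o(1)}$ among such procedures.

## 4 An Upper Bound for Quasi-Instrumental Sets

The construction above uses neither conditioning nor sets of several instruments. One might hope that a separate conditioning set for each instrument would remove the interference between gates and allow $\Omega(n^2)$ of them. This is not possible.

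**Theorem 3.** *For every $\epsilon>0$ and all sufficiently large $n$, the following holds. In every acyclic mixed graph with $n$ nodes, for every $K_0$ and every derivation, the coefficients in $K_T$ have joint degree at most $2^{\epsilon n^2}$.*

Substituting these formulas into a further auxiliary equation gives a constraint whose degree is also $2^{o(n^2)}$.

The proof has three parts. First, after certain linear equations of low degree are imposed, the conditioning sets disappear from all non-plain auxiliary equations. Second, we cut the derivation into phases, each of which is a single linear system. Third, from the products of coefficients that end the phases, we build a bipartite graph that is a union of $n$ matchings of a restricted kind. Such a graph has $o(n^2)$ edges, so there are $o(n^2)$ phases.

Theorems 2 and 3 together give $m|S|=o(m^2)$ for every progression-free $S\subseteq[m]$. This is the theorem of Roth (1953). In the same way, any quantitative form of Theorem 3 gives a quantitative form of Roth's theorem.

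## 5 Models Beyond the Reach of Auxiliary Variables

A derivation needs the interference between equations to vanish exactly. Identifiability does not, and a construction in which the interference is only small reaches the full quadratic exponent.

**Theorem 4.** *(i) In an acyclic mixed graph with $n$ nodes, every rationally identifiable coefficient has degree at most $3^{n(n-1)/2}$.*

*(ii) For every $m\ge1$, there is an acyclic graph with $16m-4$ nodes in which all coefficients are rationally identifiable and some coefficient has degree at least $2^{m^2-1}$. The polynomial constraints of this model are the multiples of one irreducible polynomial, whose degree is at least $4m\,2^{m^2}$.*

At the other end, criteria that solve for all coefficients into a variable at once stay far below AVs.

**Theorem 5.** *In a half-trek identifiable acyclic graph with $n$ nodes, every coefficient has degree at most $n2^{n-1}$. For $S=\{1\}$, the graph of Theorem 2 is half-trek identifiable.*

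Theorem 1 follows from Theorems 2–5 by taking $m=\lfloor n/16\rfloor$ and using Behrend's bound.

## 6 Discussion and Related Work

The closest earlier work concerns constraints derived from the half-trek criterion. Van Ommen and Drton (2022) represent them as determinants whose entries are covariances or zeros, and propose extending the construction to stronger criteria. By Theorem 2(ii), an extension that covers AVs must use matrices of order $2^{n^{2-o(1)}}$. Van Ommen (2024) bounds the degrees of these constraints for bow-free graphs. The upper bound in Theorem 5 uses the same recursion, and we include that theorem as a baseline.

Hollering, Misra and Sturma (2026) search for identifying polynomials of bounded degree, in which earlier coefficients may appear as variables. In that sense the equations behind Theorem 2 have degree at most three. Our results show what is lost by eliminating the intermediate coefficients, and how many rounds are needed if they are kept. They are not lower bounds on sequential running time, since a derivation can be evaluated with polynomially many arithmetic operations. The complexity of deciding identifiability is a separate question, studied by Dörfler et al. (2024).

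Determinantal instruments (Weihs et al., 2018) and cutset methods (Kumor et al., 2019, 2020) appeared after qID. Our lower bounds apply to them, because the bounds do not depend on the method. We prove Theorem 3 only for derivations as in Definition 3, and we do not know whether it extends to those methods.

Several of our tools are borrowed. The passage from progression-free sets to graphs with few triangles is due to Ruzsa and Szemerédi (1978), and Lemma 4 adapts the standard regularity proof of their induced matching theorem. The orthogonal decomposition in Lemma 2 is a linear-algebraic form of the c-component decomposition of Tian (2005). Bounding depth by degree, as in Corollary 1, is classical (Kung, 1976). The weights in Lemma 6 come from Strassen's (1987) degeneration of matrix multiplication into independent products. The differentiation argument for Theorem 4(i) is usually attributed to Kronecker.

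## 7 Conclusion

Allowing a partly solved variable to act as an instrument raises the worst-case degree of identification from $2^{\Theta(n)}$ to $2^{n^{2-o(1)}}$. No method that subsumes qID can avoid formulas and constraints of this degree. Quasi-instrumental sets nevertheless stop at $2^{o(n^2)}$, while rational identification in general requires $2^{\Theta(n^2)}$. The exact order of $L_{\rm AV}(n)$ remains open.

---

# Appendix

## A Proofs of Theorem 2 and Corollary 1

### A.1 The graph

A gate is a pair $(i,s)\in[m]\times S$. Its *indices* are $i$, $j=i+s$ and $k=i+2s$, and any two of them determine the gate. We use the following *triangle property*.

> If one gate has first and second indices $(i,j)$, one has first and third indices $(i,k)$, and one has second and third indices $(j,k)$, then the three gates coincide.

Indeed, their elements $s,s',s''$ of $S$ satisfy $s+s''=k-i=2s'$, so they are equal.

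Number the gates $g=1,\dots,N$ by increasing $s$ and, for fixed $s$, by increasing $i$. The graph has families of *sinks* $a,b,c,d$ and families of *sources* $p,q,r,x,w$. Gate $g$ contributes five directed edges, which we name by their coefficients:
$$\alpha_g:p_j\to a_i,\quad \beta_g:q_i\to b_j,\quad \gamma_g:r_i\to c_k,\quad \delta_g:x_i\to c_k,\quad \zeta_g:w_i\to d_j.$$
It also contributes the bidirected edges in the table below, and five pairs of sinks called *links*. Here $i',j'$ are the indices of gate $g+1$, and type 5 is omitted for $g=N$. The last column is explained in Lemma 1.

| Type | Link | Bidirected edges | Active edges |
|---|---|---|---|
| 1 | $(a_i,b_j)$ | $p_j\leftrightarrow b_j,\ q_i\leftrightarrow a_i$ | $\alpha_g,\beta_g$ |
| 2 | $(a_i,c_k)$ | $p_j\leftrightarrow c_k,\ r_i\leftrightarrow a_i$ | $\alpha_g,\gamma_g$ |
| 3 | $(b_j,c_k)$ | $q_i\leftrightarrow c_k,\ r_i\leftrightarrow b_j,\ x_i\leftrightarrow b_j,\ q_i\leftrightarrow r_i$ | $\beta_g,\gamma_g,\delta_g$ |
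| 4 | $(c_k,d_j)$ | $x_i\leftrightarrow d_j,\ w_i\leftrightarrow c_k$ | $\delta_g,\zeta_g$ |
| 5 | $(d_j,a_{i'})$ | $w_i\leftrightarrow a_{i'},\ p_{j'}\leftrightarrow d_j$ | $\zeta_g,\alpha_{g+1}$ |

There is one exception. In a gate with $i=m$, the nodes $d_j$ and $w_i$ are replaced throughout by two *fresh* nodes that no other gate uses. In every other gate, $i'=i+1$ and $j'=j+1$.

Add a parentless sink $o$ that is a sibling of the tails of $\alpha_1$ and $\zeta_N$, and add the link $(o,a_1)$. Make every source a sibling of its children. Finally, join every two sinks by a bidirected edge unless they form a link. This defines $G$, and we put $\zeta=\zeta_N$.

The families $a,q,r,x,w$ have at most $m$ nodes each, the families $b,d,p$ at most $2m-1$ each, and $c$ at most $3m-2$. With $o$ and at most $2m$ fresh nodes, the total is below $16m$.

### A.2 The equations

For a link $(v,v')$, call an edge into one of its two nodes *active* if its tail is a sibling of the other node.

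**Lemma 1.** *The active edges of each link are those in the table. The only active edge of $(o,a_1)$ is $\alpha_1$.*

*Proof.* The listed edges are active by construction. We exclude all others.

*Type 1.* The only $p$-sibling of $b_j$ is $p_j$, and the only $q$-sibling of $a_i$ is $q_i$.

*Type 2.* If $p_h$ is a parent of $a_i$ and a sibling of $c_k$, then the index pairs $(i,h)$, $(i,k)$, $(h,k)$ all come from gates. The triangle property gives $h=j$. The node $a_i$ has no $x$-sibling, and its only $r$-sibling is $r_i$.

*Type 3, and type 4 without fresh nodes.* The tail of an active edge is one of $q_h,r_h,x_h,w_h$. It is a parent of one node of the link and a sibling of the other. Hence $(h,j)$, $(h,k)$, $(j,k)$ all come from gates, and $h=i$. In type 4 the tail cannot be $r_i$, since $d_j$ has no $r$-sibling.

*Type 5 without fresh nodes.* The only $w$-sibling of $a_{i+1}$ is $w_i$, and the only $p$-sibling of $d_j$ is $p_{j+1}$.

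*Remaining links.* A fresh sink has one parent, one $x$-sibling, no $r$-sibling and at most one $p$-sibling. The node $o$ has no parent and one $p$-sibling. ∎

The only bidirected edges between sources are the edges $q_i\leftrightarrow r_i$. The construction therefore has the following property.

> $(*)$ If a source is a parent of a sink $v$, or a sibling of a parent of $v$, then it is a sibling of $v$.

Let $\mathcal L$ be the linear space of symmetric matrices that vanish at all pairs of distinct non-siblings containing a source. By $(*)$, we have $\mathcal M(G)\subseteq\mathcal L$. Also by $(*)$, if $\Sigma\in\mathcal L$, then the equations (1) for these pairs hold for every $\ell$. Only the equations for the links remain.

Linked sinks have no common parent. By $(*)$, only active edges occur in the equation of a link. Dropping the indices of gate $g$ from the covariances, the equations are
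$$\begin{aligned}
\sigma_{oa_1}&=\alpha_1\sigma_{op},\\
\sigma_{ab}&=\alpha_g\sigma_{pb}+\beta_g\sigma_{qa},\\
\sigma_{ac}&=\alpha_g\sigma_{pc}+\gamma_g\sigma_{ra},\\
\sigma_{bc}&=\beta_g\sigma_{qc}+\gamma_g\sigma_{rb}-\beta_g\gamma_g\sigma_{qr}+\delta_g\sigma_{xb},\\
\sigma_{cd}&=\delta_g\sigma_{xd}+\zeta_g\sigma_{wc},\\
\sigma_{da'}&=\zeta_g\sigma_{wa'}+\alpha_{g+1}\sigma_{p'd},
\end{aligned}\tag{2}$$
where $a'=a_{i'}$ and $p'=p_{j'}$.

Each equation determines its last coefficient from earlier ones, provided that the covariance multiplying it is nonzero. We call that covariance the *pivot*. Every pivot is a coordinate of $\mathcal L$. Thus $\mathcal M(G)$ contains every positive definite matrix in $\mathcal L$ with nonzero pivots. This set is nonempty and open in $\mathcal L$, so the coordinates of $\mathcal L$ are algebraically independent in $\mathbb F$.

### A.3 Proof of Theorem 2

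**(i)** Order the edges as $\alpha_1,\beta_1,\gamma_1,\delta_1,\zeta_1,\alpha_2,\dots$. At any stage, let $e$ be the first unknown edge, and let $(z,y)$ be the link that determines it in (2). Delete $e$ and all known edges into $z$ and $y$. This deletes all active edges of the link.

By $(*)$, every collider-free path between $z$ and $y$ uses an active edge. So $z$ and $y$ are now d-separated by the empty set. The tail of $e$ is a sibling of $z$ and is uncorrelated with every parent of $z$. Its covariance with the AV of $z$ is therefore the pivot, which is nonzero in $\mathbb F$. Hence a quasi-IV for $e$ exists, and qID does not stop before all edges are known.

Put $\tau=\sigma_{oa_1}$. By (2), every coefficient is a polynomial in $\tau$ over the field generated by the other coordinates of $\mathcal L$. The $\tau$-degree of $\alpha_1$ is one. If $\alpha_g$ has $\tau$-degree $h\ge1$, then so do $\beta_g$ and $\gamma_g$, while $\delta_g$, $\zeta_g$ and $\alpha_{g+1}$ have $\tau$-degree $2h$. Thus $\zeta$ has $\tau$-degree $2^N$.

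If $\zeta=P/Q$, then $P|_{\mathcal L}=\zeta\,Q|_{\mathcal L}$ and $Q|_{\mathcal L}\neq0$. It follows that $\deg P\ge2^N$.

**(ii)** Write $w\to d$ for the edge of $\zeta$, and obtain $G^-$ by deleting $o\leftrightarrow d$. Then $o$ is a second instrument for $\zeta$, and (2) gains the equation
$$\sigma_{od}-\zeta\sigma_{ow}=0.\tag{3}$$
The formula for $\zeta$ given by (2) involves neither $\sigma_{od}$ nor any variance. In particular, (3) fails generically on $\mathcal M(G)$.

Let $P$ vanish on $\mathcal M(G^-)$ but not on all of $\mathcal M(G)$, so that $P|_{\mathcal L}\ne0$. Substitute $\sigma_{od}=\zeta\sigma_{ow}$ in $P|_{\mathcal L}$. The result vanishes whenever the pivots are nonzero and the variances are large enough, so it vanishes identically.

Hence the left side of (3) divides $P|_{\mathcal L}$ in $\mathbb K[\tau,\sigma_{od}]$, where $\mathbb K$ is the field generated by the remaining coordinates. That divisor has $\tau$-degree $2^N$, so $\deg P\ge 2^N$.

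**(iii)** Obtain $G^+$ by adding $o\leftrightarrow a_1$, and let $\theta=\alpha_1$. This leaves $\mathcal L$ unchanged and removes the first equation of (2). The argument in (i) identifies all other coefficients from $\theta$. If $\Sigma\in\mathcal L$ is positive definite with nonzero pivots, then every real $\theta$ extends to exactly one solution.

In all the remaining equations of (2), set
$$\sigma_{pb}=\sigma_{pc}=\sigma_{xd}=\sigma_{wa'}=\sigma_{xb}=\sigma_{qr}=1,\quad
\sigma_{qa}=\sigma_{ra}=\sigma_{wc}=\sigma_{p'd}=-1,\quad \sigma_{bc}=-2.$$
These choices are consistent, since each value depends only on the two families involved. Set all other off-diagonal entries to zero, and take the variances large enough for positive definiteness.

Then $\beta_g=\gamma_g=\alpha_g$ and $\alpha_{g+1}=\zeta_g=\delta_g=\alpha_g^2-2$. For $\theta=2\cos\phi$ we get $\zeta=2\cos(2^N\phi)$. This alternates between $2$ and $-2$ at the $2^N+1$ points $\phi=h\pi/2^N$, $0\le h\le2^N$.

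These finitely many signs persist on a neighborhood of $\Sigma$ in $\mathcal L$. The preimage of that neighborhood is a nonempty open set of parameters. ∎

### A.4 Proof of Corollary 1

Let $h$ be the joint degree of the entries of $\Sigma$ and all quantities computed so far. Initially $h=1$. Each new quantity has degree at most $dh$. Multiplying denominators shows that the joint degree after the round is at most $(1+kd)h$. Therefore $(1+kd)^R\ge2^N$. ∎

## B Proof of Theorem 3

Fix a derivation with $T\ge1$. All linear algebra in this section is over $\mathbb F$. Orthogonal projections exist because $\Sigma$ is positive definite on an open set of parameters.

### B.1 Removing the conditioning sets

For $k\in V$, let $\eta_k$ be the residual of $k$ after regression on its proper ancestors. The $\eta_k$ are related to the variables by a unitriangular matrix, so they form a basis. Let $\operatorname{supp}f\subseteq V$ be the support of $f$ in this basis, and put
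$$\Gamma(v)=\{k:\langle\eta_k,u_v\rangle\ne0\}.$$

The *base equations* are

- $\langle\eta_k,u_v(\ell)\rangle=0$ for all $v$ and all $k\notin\Gamma(v)$, and
- all plain equations used anywhere in the derivation.

They hold at $\lambda$ and are linear in $\ell$. By the determinant formula for partial covariances, they can be written with coefficients that are polynomials of degree at most $n$ in $\Sigma$.

Let $\mathcal A_t$ be the affine space of all $\ell\in\mathbb F^D$ that satisfy the base equations and agree with $\lambda$ on $K_t$. Define the linear spaces
$$U_v(t)=\{u_v-u_v(\ell):\ell\in\mathcal A_t\}.$$
They decrease as $t$ grows, and
$$\eta_k\perp U_v(0)\quad\text{whenever }k\notin\Gamma(v).\tag{4}$$

We need two standard facts. A *district* is a connected component of the bidirected part of a graph. The *augmented graph* joins two nodes if they are connected by a path all of whose inner nodes are colliders.

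- For disjoint sets $X,X',W$, the set $W$ d-separates $X$ from $X'$ if and only if it separates them in the augmented graph of the subgraph induced by $X\cup X'\cup W$ and its ancestors (Richardson, 2003).
- In a linear SEM, d-separation implies that the corresponding partial covariances vanish (Spirtes et al., 1998).

**Lemma 2.** *Consider a non-plain equation with instrument $z$ and outcome $y$, used in step $t$.*

*(a) For every $\ell\in\mathcal A_0$, we have $\sigma(z_I(\ell),y_J(\ell)\mid W)=\langle u_z(\ell),u_y(\ell)\rangle$.*

*(b) If $f\in U_z(t-1)$, then $\operatorname{supp}f\cap\Gamma(y)=\emptyset$. If $g\in U_y(t)$, then $\operatorname{supp}g\cap\Gamma(z)=\emptyset$.*

*Proof.* Let $G'$ be $G$ without the edges $I\cup J$. Let $A^+$ consist of $W\cup\{z,y\}$ and its ancestors in $G'$, and put $A=A^+\setminus\{z,y\}$.

The set $W$ contains no descendant of $z$ or $y$, so it could not block a directed path between them. Hence $G'$ has no such path, and $z$ and $y$ have no children in $G'[A^+]$. It follows that $A$ is ancestral in $G$, and that it contains $W$ and the $G'$-parents of $z$ and $y$.

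*A decomposition of $\operatorname{span}A$.* For $X\subseteq A$, put $H_X=\operatorname{span}\{u_k:k\in X\}$. Then $\operatorname{span}A$ is the orthogonal sum of the spaces $H_X$ over the districts $X$ of $G[A]$.

The vector $\eta_k$ is also the residual of $u_k$ on the errors of the proper ancestors of $k$. Errors from different districts are orthogonal, so $\eta_k\in H_X$ when $k$ lies in the district $X$. By dimension, $\{\eta_k:k\in X\}$ is a basis of $H_X$.

Let $Z$ be the union of the districts of $G[A]$ that contain a sibling of $z$, and define $Y$ likewise for $y$. Then
$$\Gamma(z)\cap A\subseteq Z,\qquad \Gamma(y)\cap A\subseteq Y.\tag{5}$$
Let $\pi$ be the orthogonal projection onto $\operatorname{span}A$. By (5) and the base equations,
$$\pi u_z(\ell)\in H_Z,\qquad \pi u_y(\ell)\in H_Y\qquad(\ell\in\mathcal A_0).\tag{6}$$

*Consequences of separation.* Put $Z^+=Z\cup Pa(Z)\cup Pa_{G'}(z)$, and define $Y^+$ likewise. In the augmented graph of $G'[A^+]$, the node $z$ is adjacent to all of $Z^+$, the node $y$ is adjacent to all of $Y^+$, and $W$ separates $z$ from $y$.

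If $Z$ and $Y$ intersected, then $z$ and $y$ would be adjacent in that graph. So $Z\cap Y=\emptyset$. Moreover, $Z^+\setminus W$ and $Y^+\setminus W$ are disjoint and separated by $W$ there. They remain separated in the augmented graph of any smaller ancestral set. The two facts above, applied to $G[A]$, give
$$\sigma(f,g\mid W)=0\quad\text{for }f\in\operatorname{span}Z^+,\ g\in\operatorname{span}Y^+.\tag{7}$$

*Proof of (a).* The difference $z_I(\ell)-u_z(\ell)$ is a combination of $G'$-parents of $z$. Also, $H_Z\subseteq\operatorname{span}Z^+$. By (6), therefore,
$$\pi z_I(\ell)\in\operatorname{span}Z^+,\qquad (1-\pi)z_I(\ell)=(1-\pi)u_z(\ell).$$
The same holds for $y$. Since $W\subseteq A$, we obtain
$$\sigma(z_I(\ell),y_J(\ell)\mid W)=\langle(1-\pi)u_z(\ell),(1-\pi)u_y(\ell)\rangle+\sigma(\pi z_I(\ell),\pi y_J(\ell)\mid W).$$
The second term vanishes by (7). The first equals $\langle u_z(\ell),u_y(\ell)\rangle$ by (6), because $H_Z\perp H_Y$.

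*Proof of (b).* Since $I\subseteq K_{t-1}$, every $f\in U_z(t-1)$ is a combination of $G'$-parents of $z$. So $f=\pi f$, and $f\in H_Z$ by (6). Its support lies in $Z\subseteq A\setminus Y$, which is disjoint from $\Gamma(y)$ by (5). The claim for $g$ follows in the same way from $J\subseteq K_t$. ∎

### B.2 Phases

For $s<t$, call step $t$ *linear over $s$* if $U_z(s)\perp U_y(s)$ for the instrument and outcome of each of its non-plain equations. By Lemma 2(b) and (4), step $s+1$ is always linear over $s$.

Define $0=s_0<s_1<\dots<s_M=T$ greedily: $s_j$ is the largest index such that steps $s_{j-1}+1,\dots,s_j$ are all linear over $s_{j-1}$. These steps form *phase* $j$. Let $c_j$ be the number of edges identified in phase $j$. Let $d_j$ be the joint degree of the coefficients in $K_{s_j}$, with $d_0=1$.

**Lemma 3.** $d_j\le(2c_j+1)\,d_{j-1}+O(n^5)$.

*Proof.* Write $s=s_{j-1}$ and $c=c_j$. Apply Cramer's rule to a maximal nonsingular subsystem of the equations defining $\mathcal A_s$. It has order at most $n^2$, and it gives a parametrization
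$$\ell=(P+B\xi)/Q$$
of $\mathcal A_s$ by a free vector $\xi$. The entries of $P$, $B$ and $Q$ are polynomials of degree $O(n^3)$ in $\Sigma$. Only $P$ involves $\lambda_{K_s}$, and it does so with degree at most one.

By Lemma 2(a), each non-plain equation of the phase is equivalent on $\mathcal A_s$ to $\langle u_z(\ell),u_y(\ell)\rangle=0$. The part of this equation that is quadratic in $\xi$ vanishes, since $U_z(s)\perp U_y(s)$. After multiplication by $Q^2$, we have at most $c$ linear equations in $\xi$. Their coefficients have degree at most two in $\lambda_{K_s}$ and degree $O(n^3)$ in $\Sigma$.

This system is consistent, because $\lambda$ solves it. Every solution $\ell$ satisfies all equations of the phase, as the plain ones are base equations. By induction over the steps, nonsingularity forces $\ell$ to agree with $\lambda$ on $K_{s_j}$.

Choose one solution by Cramer's rule on a maximal nonsingular subsystem, setting the other entries of $\xi$ to zero. This subsystem has order at most $c$. We obtain formulas for all of $\lambda_{K_{s_j}}$ with a common denominator, of degree at most $2c+1$ in $\lambda_{K_s}$ and $O(n^5)$ in $\Sigma$. Substituting the formulas for $\lambda_{K_s}$ and clearing their common denominator proves the bound. ∎

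### B.3 Counting the phases

Call a list of edges $(y_1,k_1),\dots,(y_h,k_h)$ in a bipartite graph *triangular* if $(y_i,k_{i'})$ is not an edge of the graph whenever $i<i'$. Such a list is necessarily a matching. Let $\rho(n)$ be the largest number of edges in a bipartite graph with $n$ nodes on each side whose edges can be partitioned into at most $n$ triangular lists.

**Lemma 4.** $\rho(n)=o(n^2)$.

*Proof.* Fix $\epsilon>0$. A pair of sets $(X,X')$ on opposite sides is *$\epsilon$-regular* if its edge density changes by at most $\epsilon$ on passing to any subsets of sizes at least $\epsilon|X|$ and $\epsilon|X'|$. By the bipartite form of the regularity lemma (Szemerédi, 1978), each side can be partitioned into at most $C=C(\epsilon)$ parts so that $\sum|X||X'|\le\epsilon n^2$, where the sum is over the irregular pairs of parts.

Mark the edges in irregular pairs and in pairs of density at most $\epsilon$. For each list and each left part $X$, mark the first $\lceil\epsilon|X|\rceil$ edges of the list that meet $X$, or all of them if there are fewer. For each list and each right part $X'$, likewise mark the last $\lceil\epsilon|X'|\rceil$ edges that meet $X'$. At most $4\epsilon n^2+2Cn$ edges are marked.

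Suppose that an edge between $X$ and $X'$ is unmarked. The earlier edges of its list cover at least $\epsilon|X|$ nodes of $X$, and the later edges cover at least $\epsilon|X'|$ nodes of $X'$. By triangularity, no edge joins these two sets. This is impossible in an $\epsilon$-regular pair of density above $\epsilon$. Hence $\rho(n)\le4\epsilon n^2+2Cn$. ∎

**Lemma 5.** $M\le2\rho(n)+1$.

*Proof.* In this proof, $j$ and $j'$ range over the $\lfloor M/2\rfloor$ odd positive integers below $M$. By maximality of $s_j$, step $s_j+1$ has a non-plain equation, with instrument $z_j$ and outcome $y_j$, for which there are vectors
$$f_j\in U_{z_j}(s_{j-1}),\qquad g_j\in U_{y_j}(s_{j-1}),\qquad\langle f_j,g_j\rangle\ne0.$$

Let $j<j'$. Then $s_{j'-1}\ge s_j+1$, so Lemma 2(b), applied to step $s_j+1$, gives two implications:
$$z_j=z_{j'}\ \Longrightarrow\ \operatorname{supp}f_{j'}\cap\Gamma(y_j)=\emptyset,\tag{8}$$
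$$y_j=y_{j'}\ \Longrightarrow\ \langle f_j,g_{j'}\rangle=0.\tag{9}$$
For (9), the lemma shows that $\operatorname{supp}g_{j'}$ avoids $\Gamma(z_j)$, and (4) then applies.

Fix a node $y$, and consider the indices $j$ with $y_j=y$. Let $\bar f_j$ be $f_j$ with its $\eta$-coordinates outside $\Gamma(y)$ set to zero. By (4), $\langle\bar f_j,g_{j'}\rangle=\langle f_j,g_{j'}\rangle$ for all these indices. By (9), the matrix of these values is triangular with nonzero diagonal. So the $\bar f_j$ are linearly independent.

A nonzero term in a nonzero maximal minor of their coordinate matrix now supplies distinct nodes
$$k_j\in\operatorname{supp}f_j\cap\Gamma(y).$$

Doing this for every $y$ gives $\lfloor M/2\rfloor$ distinct pairs $(y_j,k_j)$. View them as the edges of a bipartite graph on two copies of $V$. Every edge $(y,k)$ of this graph has $k\in\Gamma(y)$.

Group the edges by the value of $z_j$, and order each group by $j$. If $j<j'$ are in the same group, then $k_{j'}\notin\Gamma(y_j)$ by (8), so $(y_j,k_{j'})$ is not an edge. Thus the at most $n$ groups are triangular lists, and $\lfloor M/2\rfloor\le\rho(n)$. ∎

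### B.4 Completing the proof

We have $M\le\sum_jc_j\le n^2/2$. By Lemma 3 and the inequality of arithmetic and geometric means,
$$d_M\le O(n^7)\prod_{j=1}^M(2c_j+1)\le O(n^7)\Big(1+\frac{n^2}{M}\Big)^M.$$
With $\mu=M/n^2$, this reads
$$\log_2d_M\le n^2\,\mu\log_2(1+1/\mu)+O(\log n).$$
By Lemmas 4 and 5, $\mu\to0$ uniformly over graphs and derivations. Since $\mu\log_2(1+1/\mu)\to0$, the theorem follows. ∎

## C Proof of Theorem 4

Let $\mathcal J$ be the complex variety of pairs $(\Sigma,\ell)$ that satisfy (1). By acyclicity, it is isomorphic to the complex parameter space, so it is irreducible and the real model parameters are Zariski dense in it.

We may allow complex coefficients in formulas. Indeed, if $Q\lambda_e=P$ with $Q$ nonzero on the model, then the real or the imaginary part of this identity is a real formula of no larger degree.

### C.1 The general upper bound

We use two degree inequalities (Heintz, 1983). An affine variety defined by $h$ polynomials of degree at most three has degree at most $3^h$. The closure of the image of an irreducible variety under a linear map has degree at most that of the variety. Hence every linear image of $\mathcal J$ has closure of degree at most $\Delta=3^{n(n-1)/2}$.

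Let $\mathbb K$ be the subfield of $\mathbb C(\mathcal J)$ generated by the covariances, and suppose that $\lambda_e\in\mathbb K$. Choose a transcendence basis $s=(s_1,\dots,s_h)$ among the covariances. By the primitive element theorem, some linear combination $s_0$ of the covariances generates $\mathbb K$ over $\mathbb C(s)$. Let $k=[\mathbb K:\mathbb C(s)]$.

For a new indeterminate $t$, let $F(t,X,Y)$ be the irreducible polynomial with
$$F(t,s,s_0+t\lambda_e)=0.\tag{10}$$
Its degree in $Y$ is between $1$ and $k$.

The map $(t,s,s_0+t\lambda_e)$ sends $\mathbb C\times\mathcal J$ onto the hypersurface $F=0$, apart from a subset of dimension at most $h$. For all but finitely many $c\in\mathbb C$, the slice of that subset at $t=c$ has dimension below $h$. For such $c$, the hypersurface $F(c,\cdot,\cdot)=0$ is the closure of a linear image of $\mathcal J$. For all but finitely many $c$, the polynomial $F(c,\cdot,\cdot)$ is also squarefree and retains the degree of $F$ in $(X,Y)$. That degree is therefore at most $\Delta$.

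Differentiating (10) at $t=0$ gives
$$F_t(0,s,s_0)+\lambda_eF_Y(0,s,s_0)=0.$$
The polynomial $F(0,s,Y)$ is nonzero, because $t$ does not divide $F$. It has degree at most $k$ and has $s_0$ as a root, so it is a scalar multiple of the minimal polynomial of $s_0$ over $\mathbb C(s)$. Hence $F_Y(0,s,s_0)\ne0$. Thus $\lambda_e=-F_t(0,s,s_0)/F_Y(0,s,s_0)$ is a formula of degree at most $\Delta$. ∎

### C.2 A model with a quadratic exponent

The *core* $C$ has sinks $a_i,a'_i,b_j,b'_j$ for $i,j\in[m]$, and sources $p_k,p'_k,q_k,q'_k$ for $2\le k\le2m$. Its directed edges are
$$p_k\to a_i,\ \ p'_k\to a'_i\quad(k-i\in[m]),\qquad q_k\to b_j,\ \ q'_k\to b'_j\quad(k-j\in[m]).$$
Add a sink $d$ whose parents form a set $R$ of $4m-1$ new sources. The graph has $16m-4$ nodes. All pairs of nodes are siblings, except for

- the $4m^2$ pairs with one node in $\{a_i,a_i'\}_i$ and one in $\{b_j,b_j'\}_j$, and
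- the $4m$ pairs consisting of $d$ and a core sink.

The equations (1) for the first kind of pair form the *core system*. It has $4m^2$ equations in the $4m^2$ core coefficients, and it involves only the block $\Sigma_C$.

**Lemma 6.** *For all $\Sigma_C$ in a nonempty Euclidean open set of complex symmetric matrices, the core system has at least $2^{m^2}$ solutions.*

*Proof.* For $\epsilon\ne0$, rescale the unknowns as
$$\ell_{p_ka_i}=\epsilon^{(k-2i)^2}x_{ik},\qquad \ell_{q_kb_j}=\epsilon^{(k-2j)^2}y_{jk},$$
and define $x'_{ik},y'_{jk}$ in the same way for the primed families. Given constants $c_0,\dots,c_3$, set
$$\sigma_{a_ib_j}=c_0\epsilon^{2(i-j)^2},\quad \sigma_{p_kb_j}=-c_1\epsilon^{(k-2j)^2},\quad \sigma_{a_iq_k}=-c_2\epsilon^{(k-2i)^2},\quad \sigma_{p_kq_{k'}}=c_3\mathbf 1_{k=k'}.$$
We have $(k-2i)^2+(k-2j)^2=2(k-i-j)^2+2(i-j)^2$. After division by $\epsilon^{2(i-j)^2}$, the equation for $(a_i,b_j)$ therefore becomes
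$$c_0+\sum_k\epsilon^{2(k-i-j)^2}\big(c_1x_{ik}+c_2y_{jk}+c_3x_{ik}y_{jk}\big)=0,$$
where unknowns of absent edges are zero. This is polynomial in $\epsilon$, and at $\epsilon=0$ only the term $k=i+j$ remains.

The four kinds of pairs $(a,b)$, $(a',b)$, $(a',b')$, $(a,b')$ use disjoint entries of $\Sigma_C$, so each kind can have its own constants. Choose them so that, at $\epsilon=0$, the four equations for $(i,j)$ are
$$x_{ik}=y_{jk},\qquad x'_{ik}=y_{jk},\qquad x'_{ik}=y'_{jk},\qquad x_{ik}y'_{jk}=1\qquad(k=i+j).$$
These $m^2$ systems partition the unknowns, and each has two nonsingular solutions. By the implicit function theorem, all $2^{m^2}$ joint solutions persist and remain nonsingular for some small $\epsilon\ne0$. For the same reason they persist under small changes of the resulting $\Sigma_C$. ∎

*Proof of Theorem 4(ii).* Each equation (1) expresses one covariance between two sinks as a polynomial in $\ell$ and in covariances involving a source. So $\mathcal J$ is an affine space, and so is the analogous variety $\mathcal J_C$ of the core system.

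The core system is square, so $\mathcal J_C$ has the dimension of the space of matrices $\Sigma_C$. By Lemma 6 it projects dominantly onto that space. Its generic fibers are therefore finite. The full system has one more equation than unknowns, so $\dim\mathcal J$ is one less than the dimension of the space of matrices $\Sigma$.

*Identifiability.* Fix $\Sigma_C$ with finitely many core solutions. For a core solution $\ell$, let $S_\ell\subseteq\mathbb C^C$ be the span of the vectors $u_v(\ell)$ over the core sinks $v$. It has dimension $4m$. It also determines $\ell$, since $u_v(\ell)$ is its unique vector with the same sink coordinates as $v$.

The covariances between $R\cup\{d\}$ and $C$ define $4m$ linear functionals $\varphi_r=\langle r,\cdot\rangle$ on $\mathbb C^C$. The equations involving $d$ say that
$$\varphi_d-\sum_{r\in R}\ell_{rd}\varphi_r\quad\text{vanishes on }S_\ell.\tag{11}$$
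This requires the vanishing of $\Delta_\ell=\det\big(\varphi_r(u_v(\ell))\big)$, where $r$ ranges over $R\cup\{d\}$ and $v$ over the core sinks. The entries of this matrix are independent linear forms in the cross-covariances. Hence $\Delta_\ell$ is irreducible of degree $4m$.

For distinct core solutions $\ell,\ell'$, the polynomials $\Delta_\ell$ and $\Delta_{\ell'}$ are not proportional. Indeed, some linear map $\mathbb C^C\to\mathbb C^{4m}$ is injective on $S_{\ell'}$ and kills a vector of $S_\ell\setminus S_{\ell'}$.

At a generic point of $\Delta_\ell=0$, therefore, no other $\Delta_{\ell'}$ vanishes. At such a point the functionals $\varphi_r$, $r\in R$, are also independent on $S_\ell$. So (11), and with it the full system, has exactly one solution.

The fiber of $\mathcal J$ over $(\Sigma_C,\ell)$ is an affine space, and we have just shown that it maps dominantly to $\Delta_\ell=0$. Thus a generic point of this fiber is the only point of $\mathcal J$ with its covariance matrix. This holds over a dense open subset of $\mathcal J_C$, and the condition is constructible. Hence the projection $(\Sigma,\ell)\mapsto\Sigma$ is generically injective on $\mathcal J$.

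In characteristic zero, a generically injective map is birational onto the closure of its image. So all coefficients are rationally identifiable. By the dimension count, that closure is an irreducible hypersurface $F=0$, and $F$ generates all polynomial constraints.

*Degree of the constraint.* Choose $\Sigma_C$ in the open set of Lemma 6 such that there are finitely many core solutions and $F(\Sigma_C,\cdot)$ is not identically zero. For every core solution $\ell$, the polynomial $F(\Sigma_C,\cdot)$ vanishes on $\Delta_\ell=0$. It is therefore divisible by all the $\Delta_\ell$, and $\deg F\ge4m\,2^{m^2}$.

*Degree of a coefficient.* Let $h\ge1$ be the largest degree of a coefficient. Substitute formulas of degree at most $h$ into (1) and clear denominators. Each equation involves at most $5m-1$ coefficients and has degree at most one in each. We obtain polynomials of degree at most $1+(5m-1)h\le5mh$ that vanish on the model.

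They are not all identically zero, since otherwise (1) would be solvable for generic $\Sigma$. So one of them is a nonzero multiple of $F$. It follows that $5mh\ge4m\,2^{m^2}$, and hence $h\ge2^{m^2-1}$. ∎

## D Proof of Theorem 5

A graph is half-trek identifiable if there are an order of the nodes and sets $Y_v$ with the following properties (Foygel et al., 2012, Theorem 1).

- The set $Y_v$ has size $|Pa(v)|$ and avoids $v$ and its siblings.
- There is a system of half-treks from $Y_v$ to $Pa(v)$ with no sided intersection.
- Every member of $Y_v$ that is reachable from $v$ by a half-trek precedes $v$.

The proof of that theorem obtains the coefficients into $v$ from a nonsingular linear system with one equation for each $z\in Y_v$. The equation is either $\langle z,u_v(\ell)\rangle=0$ or, for some $z$ preceding $v$, $\langle u_z,u_v(\ell)\rangle=0$.

Let $h_i$ be the joint degree of the coefficients into the $i$th node, with $h_i=0$ if it has no parents. Clearing denominators in each row and applying Cramer's rule gives $h_i\le n+\sum_{i'<i}h_{i'}$. Hence $h_i\le n2^{i-1}$.

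Now take $S=\{1\}$ in Appendix A. Each sink other than $o$ then receives its directed edges from a single gate. Let $Y_v$ consist of the first nodes of the links whose second node is $v$. These nodes are not siblings of $v$, and disjoint bidirected edges match them to the parents of $v$.

Put the sources and $o$ first, and then list $a,b,c,d$ gate by gate. Every member of $Y_v$ precedes $v$, so the graph is half-trek identifiable. ∎
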